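# Sharp Bounds on the Divergence between Local and Global Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ and top-$\pi$ decoding prune a language model and renormalise it one context at a time. The result differs from the distribution obtained by normalising once, over whole strings. For strings of length at most $T$, Gareev et al. (2024) placed the worst-case Kullback–Leibler (KL) divergence between the two between $\Omega(T)$ and $T\log(1/p_{\min})$, where $p_{\min}$ is the least mass kept in a step. In this paper, we determine this worst case up to an additive constant, for both directions of the KL, every vocabulary size $V$, and every $k$ and $\pi$. For top-$k$, we give its exact value at every length. For top-$\pi$ with $\pi>1/2$, the same formula holds with an error of $O(1/V)$, uniformly in $T$. At $\pi=1/2$ there is a phase transition: below it, the forward KL grows at an explicit rate strictly smaller than $\log(1/\pi)$, while the reverse KL does not slow down. The forward rate is also the exact exponent of the worst-case cost of sampling the global distribution with independent Metropolis–Hastings.

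## 1 Introduction

Text is rarely sampled directly from a language model. A **decoding algorithm**, such as top-$k$ (Fan et al., 2018) or top-$\pi$ (Holtzman et al., 2020), first removes unlikely symbols and then rescales the remaining probabilities. Since the scale factor depends on the context, this **local normalisation** changes the relative probabilities of the surviving strings. **Global normalisation** uses one factor for all strings, and so preserves them.

How far apart can the two distributions be? Gareev et al. (2024) proved that the worst-case KL, in either direction, is $\Omega(T)$ and at most $T\log(1/p_{\min})$. Their upper bound uses a single property of the decoding algorithm: the least mass it keeps. It leaves open the value of the worst case, whether the two directions agree, and whether anything else about the algorithm matters.

This paper answers these three questions. For top-$k$, both directions have the same worst case, which we give in closed form. For top-$\pi$ with $\pi>1/2$, that closed form is almost exact: with $\pi=0.9$ and a vocabulary of 50,432 symbols, its error is below $3\cdot10^{-6}$ nats at every length.

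For $\pi\le1/2$, the answer changes. Top-$\pi$ can then keep an unlikely symbol only by also discarding mass, and we show that one exponent $\rho\le 1$ captures this trade-off. It multiplies the linear term of the forward KL, and it divides the logarithmic term of the reverse KL. We prove matching upper and lower bounds on the linear and logarithmic terms in both directions.

## 2 Language Modelling

Let $\Sigma$ be a finite alphabet, let $\overline\Sigma=\Sigma\cup\{\mathrm{eos}\}$, and assume $V=|\overline\Sigma|\ge3$. A language model assigns to a string $\mathbf w\in\Sigma^*$ the probability
$$p(\mathbf w)=\prod_{t=1}^{|\mathbf w|+1}p(w_t\mid\mathbf w_{<t}),\qquad w_{|\mathbf w|+1}=\mathrm{eos}.$$

**Definition 1.** A language model is **$T$-maxlength** if it emits eos with probability one after any prefix of length $T$. We write $\mathcal V_T$ for the set of these models, with $T\ge1$.

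All logarithms are natural, and $x_+=\max(x,0)$.

## 3 Decoding Algorithms

We recall the two forms of normalisation, and then state our results on the divergence between them.

### 3.1 Local Decoding

Given a prefix $\mathbf u$, sort $\overline\Sigma$ by decreasing $p(\cdot\mid\mathbf u)$. Our results hold for any rule that breaks ties.

**Definition 2.** **Top-$k$** keeps the set $\mathcal D(\mathbf u)$ of the first $k$ symbols in this order.

**Definition 3.** **Top-$\pi$** keeps the shortest initial segment $\mathcal D(\mathbf u)$ of this order with probability at least $\pi$.

A string **survives** if it has positive probability and each of its symbols, including eos, is kept. Define
$$c(\mathbf u)=\sum_{w\in\mathcal D(\mathbf u)}p(w\mid\mathbf u),\qquad \overline c(\mathbf w)=\prod_{t=1}^{|\mathbf w|+1}c(\mathbf w_{<t}).$$
**Local decoding** gives each surviving string the probability $p_\alpha(\mathbf w)=p(\mathbf w)/\overline c(\mathbf w)$.

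### 3.2 Global Decoding

Let $Z$ be the total probability of the surviving strings. **Global decoding** gives each of them the probability $p_\gamma(\mathbf w)=p(\mathbf w)/Z$. Hence
$$\frac{p_\gamma(\mathbf w)}{p_\alpha(\mathbf w)}=\frac{\overline c(\mathbf w)}{Z},\qquad Z=\mathbb E_{p_\alpha}[\overline c].\tag{1}$$

### 3.3 Local vs. Global Decoding in the Worst Case

We study the worst-case **forward** and **reverse** divergences:
$$\mathrm{Fwd}_T=\sup_{p\in\mathcal V_T}\mathrm{KL}(p_\gamma\,\|\,p_\alpha),\qquad \mathrm{Rev}_T=\sup_{p\in\mathcal V_T}\mathrm{KL}(p_\alpha\,\|\,p_\gamma).$$
Both vanish if $k=1$ or $\pi\le1/V$, as only one string survives. They also vanish if $k=V$ or $\pi=1$, as no mass is removed. We exclude these cases throughout.

Let $p_{\min}=k/V$ for top-$k$ and $p_{\min}=\pi$ for top-$\pi$, so that $c(\mathbf u)\ge p_{\min}$. Define
$$L=\log\frac1{p_{\min}},\qquad R=(T-1)L,\qquad \psi(R)=\frac{R}{1-e^{-R}}-1-\log\frac{R}{1-e^{-R}},$$
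with $\psi(0)=0$. As $R\to\infty$, we have $\psi(R)=R-\log R-1+o(1)$.

**Theorem 1.** *For top-$k$ with $2\le k<V$, and for every $T$,*
$$\mathrm{Fwd}_T=\mathrm{Rev}_T=\psi\Big((T-1)\log\frac Vk\Big).$$

*Proof.* See App. B.1 and App. C.1. ∎

This theorem replaces both earlier bounds for top-$k$ with an equality. Its extremal models use the fact that top-$k$ can keep a symbol of arbitrarily small probability. Top-$\pi$ cannot. For it, the infimum of a kept symbol's probability, before and after local normalisation, is respectively
$$p_0=\frac{1-\pi}{V-1},\qquad q_0=\frac{p_0}{\pi+p_0}=\frac{1-\pi}{1+(V-2)\pi}.$$
The next theorem shows that this restriction costs almost nothing when $\pi>1/2$.

**Theorem 2.** *For top-$\pi$ with $1/V<\pi<1$, and for every $T$, both $\mathrm{Fwd}_T$ and $\mathrm{Rev}_T$ are at most $\psi(R)$. Moreover:*

*(a) If $\pi>1/2$, both are at least $\psi(R)-\dfrac{q_0}{2\pi-1}$.*

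*(b) If $R+2\le1/q_0$, then $\mathrm{Rev}_T=\psi(R)$.*

*Proof.* See App. B.3 and App. C.1. ∎

For $\pi>1/2$, both directions thus equal $TL-\log T+O(1)$. To describe the remaining range, $1/V<\pi\le1/2$, let $L_0=\log(1/p_0)$ and $G_0=\log(1/q_0)$, and define
$$\rho=\max\Big\{\frac{\log2}{L},\ \frac{G_0}{L_0}\Big\},\qquad \sigma=\frac{G_0-\log 2}{L_0-L},\qquad \eta=(\rho-\sigma)_+.\tag{2}$$
Since $p_0<\pi$ and $\pi+p_0<1$, we have $0<\sigma<1$ and $0<\rho\le1$. Further, $\rho=1$ only when $\pi=1/2$.

**Theorem 3.** *For top-$\pi$ with $1/V<\pi\le1/2$,*
$$\mathrm{Fwd}_T=\rho\,TL-(\rho+\eta)\log T+O(1),$$
$$\mathrm{Rev}_T=TL-\frac1\rho\log T+O(1),$$
*where the implied constants depend only on $\pi$ and $V$. In addition, for every $T$,*
$$\mathrm{Fwd}_T\le\rho\big(TL-\log(TL)-1\big)+1.\tag{3}$$

*Proof.* See App. B.4 and Apps. C.2 to C.4. ∎

For every $\pi<1/2$, the bound $TL$ therefore has the wrong slope in the forward direction. The gap can be large: if $\pi=V^{-s}$ for a fixed $s\in(0,1)$, then $\rho\to1-s$ as $V\to\infty$. Tab. 1 evaluates the three theorems in settings used by Gareev et al. (2024).

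| Algorithm | Earlier bound $TL$ | $\mathrm{Fwd}_T$ | $\mathrm{Rev}_T$ |
|---|---|---|---|
| $k=5$ | 4720.1 | 4701.4 | 4701.4 |
| $\pi=0.99$ | 5.15 | 2.52 | 2.52 |
| $\pi=0.9$ | 53.94 | 48.85 | 48.85 |
| $\pi=0.05$ | 1533.8 | $\le1107$ | 1522.5 |
| $\pi=0.01$ | 2357.8 | $\le1353$ | $\le2344.5$ |

*Table 1: Worst-case divergences in nats, for $V=50{,}432$ and $T=512$. Entries without an inequality sign are exact to the digits shown.*

**A Note on Prior Work.** The closest results are Theorems 1 and 2 of Gareev et al. (2024). Tuning their examples already gives slopes close to $L$ for top-$k$ and for the reverse direction. Our lower bounds reuse the shape of those examples: one distinguished string, with heavily pruned branches leaving it. The function $\psi$ is also known. It is the logarithm of Specht's (1960) ratio, and it is the largest KL compatible with a log-likelihood ratio of range $R$ (Simić, 2009; Dong et al., 2019; see also Binette, 2019). Our contribution is to determine when pruning can reach this value, and to find the true worst case when it cannot.

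Other work studies related quantities. Kempton and Burrell (2025) analyse local normalisation through the objectives that decoders optimise. Khanbayov and Kurban (2026) bound the total variation between two locally normalised samplers. Zeng (2026) fixes a distribution over answers and optimises the tree on which local top-$\pi$ is run. For $\pi>2/3$, that work gives sharp approximation guarantees for the divergence to the unpruned distribution, and characterises when a tree can reproduce conditioning. We are not aware of an earlier determination of $\mathrm{Fwd}_T$ or $\mathrm{Rev}_T$.

## 4 The Cost of Independent Metropolis–Hastings

Gareev et al. (2024) sample from $p_\gamma$ with independent Metropolis–Hastings (IMH). The chain starts from a draw of $p_\alpha$. At each iteration it proposes a fresh $\mathbf w'\sim p_\alpha$, and moves there from $\mathbf w$ with probability $\min\{1,\overline c(\mathbf w')/\overline c(\mathbf w)\}$.

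Let $N_T$ be the least number of iterations after which the output is within total variation $1/4$ of $p_\gamma$ for every model in $\mathcal V_T$. We extend Eq. (2) by setting $\rho=1$ for top-$k$ and for $\pi>1/2$.

**Corollary 1.** *For fixed $V$ and fixed $k$ or $\pi$, we have $\log N_T=\rho\,TL+O(\log T)$.*

*Proof.* See App. D. ∎

Up to polynomial factors, IMH thus needs $p_{\min}^{-\rho T}$ iterations in the worst case. For $\pi<1/2$, this is exponentially fewer than the $p_{\min}^{-T}$ suggested by the retained mass alone.

**A Note on Prior Work.** The convergence of IMH is known to be governed by the largest ratio of target to proposal (Liu, 1996; Mengersen and Tweedie, 1996). Lower bounds based on the coverage of the proposals are also standard (Chatterjee and Diaconis, 2018; Kurennoy et al., 2026). The new part of Corollary 1 is the value of the exponent.

## 5 Discussion: Why Does $\pi=1/2$ Matter?

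Our forward constructions hide one string from local decoding while leaving it most of the global mass. To hide it, the model must branch repeatedly. To keep its global mass, it should lose little to pruning as it does so.

When $\pi>1/2$, these aims are compatible. Two symbols with probabilities just below $\pi$ and just above $1-\pi$ are both kept, and nothing is pruned. When $\pi<1/2$, any step that keeps two or more symbols retains less than $2\pi<1$. Hiding then has a price, and $\rho$ is the best available exchange rate. The two terms in its definition correspond to the most even split and the most uneven one.

The term $\eta$ appears when even splits are strictly best. Under even splits, all branches leaving the hidden string carry the same global mass, and there are linearly many of them. It then pays to begin with logarithmically many uneven splits, which shrink all later branches. This already happens at $\pi=1/2$, where the coefficient of $-\log T$ jumps from $1$ to $2-\log(V/2)/\log(V-1)$.

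## 6 Conclusion

We determined the worst-case divergence between local and global decoding: exactly for top-$k$, within $O(1/V)$ for each $\pi>1/2$, and within $O(1)$ for every other $\pi$. For top-$k$ and for $\pi>1/2$, the least retained mass essentially decides the answer. For smaller $\pi$, the way the algorithm branches matters too, and the two directions of the KL separate.

## Limitations

Our results concern the worst case over all $T$-maxlength models, and trained models may lie far below it. We do not identify the $O(1)$ terms in Theorem 3. They are not claimed to be uniform in $\pi$ and $V$, and Theorem 2(b) shows that, for large vocabularies, the reverse KL follows $\psi(R)$ up to large values of $T$. Finally, we treat only top-$k$ and top-$\pi$, and we make no claim about text quality.

## A Useful Facts and Lemmas

We will often use the following inequality, obtained by minimising over $y$:
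$$\kappa y+Ce^{-y}\ge\kappa\log(C/\kappa)+\kappa\qquad(\kappa,C>0,\ y\in\mathbb R).\tag{4}$$

The first lemma is the known bounded-range inequality. We include a proof because we need to locate its maximisers.

**Lemma 1.** *Let $R>0$.*

*(i) If $P,Q$ are distributions on a finite set and $Q\propto PX$ with $X\in[e^{-R},1]$, then $\mathrm{KL}(P\|Q)\le\psi(R)$.*

*(ii) Let $P_x=(x,1-x)$ and $Q_x\propto(x,(1-x)e^{-R})$. There are $x_{\rm f},x_{\rm r}\in[e^{-R}/2,\,1/2]$ such that*
$$\mathrm{KL}(Q_{x_{\rm f}}\|P_{x_{\rm f}})=\mathrm{KL}(P_{x_{\rm r}}\|Q_{x_{\rm r}})=\psi(R).$$
*Moreover, $x_{\rm r}\ge1/(R+2)$. As $R\to\infty$, $x_{\rm f}\sim Re^{-R}$ and the first coordinate of $Q_{x_{\rm f}}$ tends to $1$.*

*(iii) The function $\psi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$.*

*Proof.* Let $\nu=1-e^{-R}$ and $h=R/\nu\ge1$.

(i) By convexity, $-\log X\le h(1-X)$ on $[e^{-R},1]$, with equality at both ends. With $z=\mathbb E_P[X]$,
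$$\mathrm{KL}(P\|Q)=\log z-\mathbb E_P[\log X]\le\log z+h(1-z)\le h-1-\log h.$$
The last step is an equality when $z=1/h$.

(ii) Here $z=x+(1-x)e^{-R}$. Take
$$x_{\rm r}=\frac1R-\frac1{e^R-1},\qquad x_{\rm f}=e^{-R}\,\frac{R-\nu}{\nu^2}.$$
The first choice gives $z=1/h$, so equality holds throughout (i). The second gives $z=he^{-R}$. Since $R+he^{-R}=h$, we get
$$\mathrm{KL}(Q_{x_{\rm f}}\|P_{x_{\rm f}})=-\log z-he^{-R}\,\frac{1-z}{z}=R-\log h-1+he^{-R}=\psi(R).$$

The bounds $x_{\rm r}\le1/2$ and $x_{\rm f}\le1/2$ are equivalent to $\tanh(R/2)\le R/2$ and $R\le\sinh R$, respectively. From $e^R-1\ge R+R^2/2$ we get $x_{\rm r}\ge1/(R+2)\ge e^{-R}/2$. From $R=-\log(1-\nu)\ge\nu+\nu^2/2$ we get $x_{\rm f}\ge e^{-R}/2$. The limits follow from the formula for $x_{\rm f}$ and from $x_{\rm f}/z=(1-1/h)/\nu$.

(iii) The function $h$ is increasing in $R$, while $h-R=R/(e^R-1)$ is decreasing. So $\psi'=(1-1/h)h'\in[0,1]$. ∎

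For the rest of this appendix, we consider top-$\pi$ with $1/V<\pi\le1/2$. By Eq. (2), there are two cases:

- If $G_0/L_0\ge(\log 2)/L$, then $G_0=\rho L_0$ and $\sigma\ge\rho$, so $\eta=0$.
- Otherwise, $\log2=\rho L$ and $\sigma<\rho$, so $\eta>0$ and $G_0=\rho L_0-\eta(L_0-L)$.

For $K\ge0$, define
$$\phi(K)=\rho K-\eta(K-L)_+.$$
In both cases, $\phi(L)\ge\log2$ and $\phi(L_0)=G_0$, and the slopes of $\phi$ lie in $(0,1]$. The next lemma quantifies the price of branching in a single step.

**Lemma 2.** *Let $p$ be a distribution on $\overline\Sigma$, and let top-$\pi$ keep the set $\mathcal D$ of mass $c$. Let $q=p/c$ on $\mathcal D$. For any distribution $r$ on $\mathcal D$, put $K=\mathrm{KL}(r\|p)$ and $\xi=\phi(K)-\mathrm{KL}(r\|q)$. Then*
$$\xi\ge0,\qquad \xi+\log\frac c\pi\ge\beta,\qquad\text{where }\beta=\log\Big(1+\frac{p_0}\pi\Big)>0.\tag{5}$$
*In particular, $q(w)\ge p(w)^\rho$ for every $w\in\mathcal D$.*

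*Proof.* Let $\ell=\log(1/c)$. Let $s$ be the least probability of a kept symbol, and let $K^*=\log(1/s)$. Then $K\le K^*$. We first show that
$$K^*\le L_0,\qquad K^*-\ell\le\phi(K^*).\tag{6}$$

If $|\mathcal D|=1$, then $K^*=\ell\le L$, and Eq. (6) is immediate.

If $|\mathcal D|\ge2$, the symbols before the last kept one have total mass below $\pi$. This gives $s<\pi$ and $c<\pi+s$. The other symbols number at most $V-1$, each has probability at most $s$, and their total mass exceeds $1-\pi$. This gives $s>p_0$. Hence $K^*\in[L,L_0]$, and
$$K^*-\ell=\log(c/s)\le\log(1+\pi e^{K^*}).$$
The right-hand side is convex in $K^*$, and it equals $\log 2$ at $L$ and $G_0$ at $L_0$. Since $\phi$ is affine on $[L,L_0]$ and is at least as large at both ends, Eq. (6) follows.

Now let $\chi(K)=K-\phi(K)$, which is nondecreasing. Since $\mathrm{KL}(r\|q)=K-\ell$, we have $\xi=\ell-\chi(K)\ge\ell-\chi(K^*)\ge0$. Also,
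$$\xi+\log(c/\pi)=L-\chi(K)\ge L-\chi(L_0)=L-L_0+G_0=\beta.$$
The final claim follows by taking $r$ to be a point mass and using $\phi(K)\le\rho K$. ∎

Multiplying the last inequality of Lemma 2 along a surviving string gives
$$p_\alpha(\mathbf w)\ge p(\mathbf w)^\rho.\tag{7}$$

## B Proofs of the Lower-bounds on the Maximum Divergence

Fix two distinct symbols $a,b\in\Sigma$. When $T=1$, we have $R=0$, and the lower bounds in Theorems 1 and 2 are trivial. We therefore assume $T\ge2$.

### B.1 A Lower-bound for Top-$k$ (Theorem 1)

Let the first symbol be $a$ with probability $x$ and $b$ with probability $1-x$. Both are kept, since $k\ge2$. After $a$, the model emits eos.

Fix $k$ symbols of $\Sigma$ and a small $\varepsilon>0$. After any prefix that starts with $b$ and is shorter than $T$, let these symbols share mass $k/V+\varepsilon$ equally. Let the other symbols share the rest equally. Top-$k$ keeps exactly the $k$ fixed symbols.

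Thus $\overline c(a)=1$, and $\overline c=(k/V+\varepsilon)^{T-1}$ on every other surviving string. By Eq. (1), the likelihood ratio is constant on those other strings, so merging them changes neither KL. As $\varepsilon\to0$, the merged pair $(p_\alpha,p_\gamma)$ tends to the pair $(P_x,Q_x)$ of Lemma 1. Choosing $x=x_{\rm f}$ or $x=x_{\rm r}$ gives $\mathrm{Fwd}_T\ge\psi(R)$ and $\mathrm{Rev}_T\ge\psi(R)$. ∎

### B.2 A Family of Models for Top-$\pi$

Let $I=[p_0,\min(\pi,1-\pi)]$. This interval has nonempty interior, because $V\ge3$ and $1/V<\pi<1$.

**Definition 4.** Let $1\le n\le T$ and $s_1,\dots,s_n\in I$. The **spine** with these parameters has the following kept symbols and unnormalised weights:

- After $a^{t-1}$, for $t\le n$, it keeps $a$ with weight $s_t$ and $b$ with weight $\pi$.
- After a prefix that contains $b$ and is shorter than $T$, it keeps only $b$, with weight $\pi$.
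- After $a^n$, or after any prefix of length $T$, it keeps eos with weight $1$.

We define $p_\alpha$, $p_\gamma$, $\overline c$ and $Z$ from these weights as in §3. The surviving strings are $\mathbf w^\star=a^n$ and $\mathbf w^{(t)}=a^{t-1}b^{T-t+1}$ for $1\le t\le n$. Write $q_t=s_t/(\pi+s_t)$ for $t\ge1$, and $S_t=s_1\cdots s_t$ with $S_0=1$. Then
$$p_\alpha(\mathbf w^\star)=\prod_{t=1}^nq_t,\qquad p_\gamma(\mathbf w^\star)=\frac{S_n}{Z},\qquad Z=S_n+\pi^T\Lambda,\qquad \Lambda=\sum_{t=0}^{n-1}\frac{S_t}{\pi^t}.\tag{8}$$

**Lemma 3.** *The pair $(p_\alpha,p_\gamma)$ of a spine is a limit of top-$\pi$ pairs, with the same support, of models in $\mathcal V_T$. This remains true if the first step's weights are replaced by $(q_1,1-q_1)$, for any $q_1\in[q_0,1-q_0]$. In particular, the forward and reverse KLs of these pairs are lower bounds on $\mathrm{Fwd}_T$ and $\mathrm{Rev}_T$.*

*Proof.* For the second kind of step, give $b$ probability $\pi$ and every other symbol probability $p_0<\pi$. Only $b$ is kept.

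For the first kind, let $s$ lie in the interior of $I$. Give $b$ probability $\pi-\varepsilon$, give $a$ probability $s$, and split the rest equally. For small $\varepsilon>0$,
$$\frac{1-\pi-s+\varepsilon}{V-2}<s<\pi-\varepsilon<\pi\le\pi-\varepsilon+s,$$
so exactly $a$ and $b$ are kept. Now let $\varepsilon\to0$. The endpoints of $I$ are reached by a further limit.

Rescaling both weights of the first step changes neither $p_\alpha$ nor $p_\gamma$. The construction above thus covers $q_1\in[q_0,\min(1/2,1-\pi)]$. If $1-\pi<q_1\le1/2$, use the distribution $(q_1,1-q_1)$ on $\{a,b\}$ itself, in which both symbols are kept. Exchanging the two first-step probabilities covers $q_1\in[1/2,1-q_0]$.

Finally, both KLs are continuous on strictly positive distributions over a fixed finite set. ∎

### B.3 Lower-bounds at Every Length (Theorem 2)

*Part (b).* Take $n=1$ and $q_1=x_{\rm r}$. This is allowed, since $q_0\le1/(R+2)\le x_{\rm r}\le1/2$. The resulting pair is exactly $(P_{x_{\rm r}},Q_{x_{\rm r}})$, so $\mathrm{Rev}_T\ge\psi(R)$.

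*Part (a).* Let $\delta=q_0/(2\pi-1)$. If $R\le\delta$, then $\psi(R)\le\delta$ and there is nothing to prove. Otherwise, apply Lemma 1(ii) with $R'=R-\delta$ in place of $R$. Let $x$ be the maximiser for the direction under consideration.

Let $n\ge1$ be the least integer such that $q_1:=x/(1-\pi)^{n-1}\ge q_0$. Since
$$x\ge\tfrac12\pi^{T-1}\ge q_0(1-\pi)^{T-1},$$
we have $n\le T$. If $n=1$, then $q_1=x\le1/2\le1-q_0$. If $n\ge2$, minimality gives $q_1<q_0/(1-\pi)$, which is at most $1-q_0$ because $(V-1)\pi\ge1$. So Lemma 3 applies with this $q_1$ and with $s_2=\dots=s_n=1-\pi$.

For this spine, $p_\alpha(\mathbf w^\star)=x$. The branching steps after the first retain mass one, so $\overline c(\mathbf w^{(t)})/\overline c(\mathbf w^\star)=\pi^{T-t}$. By Eq. (1),
$$\frac{1-p_\gamma(\mathbf w^\star)}{p_\gamma(\mathbf w^\star)}=\frac{1-x}{x}\,e^{-R}\mu,\qquad \mu=\frac1{1-x}\sum_{t=1}^np_\alpha(\mathbf w^{(t)})\,\pi^{1-t}.$$

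If $n=1$, then $\mu=1$. If $n\ge2$, let $\tau$ be a random positive integer with $\Pr(\tau=1)=1-q_1$ and $\Pr(\tau=t)=q_1\pi(1-\pi)^{t-2}$ for $t\ge2$. Then $\mu=\mathbb E[\pi^{1-\tau}\mid\tau\le n]$. Since $\pi^{1-t}$ increases with $t$,
$$\mu\le\mathbb E[\pi^{1-\tau}]=1-q_1+\frac{q_1\pi}{2\pi-1}=1+\frac{q_1(1-\pi)}{2\pi-1}\le1+\delta\le e^\delta.$$

In both cases,
$$p_\gamma(\mathbf w^\star)\ge\frac{x}{x+(1-x)e^{-R'}}\ge x.$$
Merge all strings other than $\mathbf w^\star$, which cannot increase either KL. Both KLs between $(x,1-x)$ and $(x',1-x')$ increase with $x'$ for $x'\ge x$. The divergence is therefore at least $\psi(R')$, and $\psi(R')\ge\psi(R)-\delta$ by Lemma 1(iii). ∎

### B.4 Lower-bounds for $\pi\le1/2$ (Theorem 3)

Here $I=[p_0,\pi]$. It suffices to consider large $T$.

**Lemma 4.** *There are spines with $p_\gamma(\mathbf w^\star)\ge1-O(1/T)$ and*
$$\log\frac1{p_\alpha(\mathbf w^\star)}=\rho TL-(\rho+\eta)\log T+O(1).$$
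*Consequently, $\mathrm{Fwd}_T\ge\rho TL-(\rho+\eta)\log T-O(1)$.*

*Proof.* By Eq. (8), the bound on $p_\gamma(\mathbf w^\star)$ holds whenever $S_n\ge T\pi^T$ and $\Lambda=O(1)$.

Suppose $\eta=0$. Take $n=\lfloor(TL-\log T)/L_0\rfloor\le T$, and let every $s_t$ equal $p_0$. Then $S_n\ge T\pi^T$ and $\Lambda\le1/(1-p_0/\pi)$. Moreover,
$$\log\frac1{p_\alpha(\mathbf w^\star)}=nG_0=\rho nL_0=\rho(TL-\log T)+O(1).$$

Suppose $\eta>0$. Let
$$j=\Big\lceil\frac{\log T}{L_0-L}\Big\rceil,\qquad i=\Big\lfloor\frac{TL-\log T-jL_0}{L}\Big\rfloor,\qquad n=j+i.$$
For large $T$ we have $i\ge0$, and $n\le T$ because $nL\le jL_0+iL\le TL$. Let the first $j$ weights equal $p_0$ and the next $i$ equal $\pi$. Then $S_n\ge T\pi^T$. Since $(p_0/\pi)^j\le1/T$, we also have $\Lambda\le1/(1-p_0/\pi)+1$. Moreover,
$$\log\frac1{p_\alpha(\mathbf w^\star)}=jG_0+i\log2=\rho(jL_0+iL)-\eta j(L_0-L)=\rho(TL-\log T)-\eta\log T+O(1).$$

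Finally, merging all strings other than $\mathbf w^\star$ gives
$$\mathrm{KL}(p_\gamma\|p_\alpha)\ge p_\gamma(\mathbf w^\star)\log\frac1{p_\alpha(\mathbf w^\star)}-\log2.$$
As $\log(1/p_\alpha(\mathbf w^\star))=O(T)$, replacing $p_\gamma(\mathbf w^\star)$ by $1$ costs only $O(1)$. ∎

For the reverse direction, define $B(\mathbf w)=\log(\overline c(\mathbf w)/\pi^T)\in[0,TL]$. By Eq. (1),
$$\mathrm{KL}(p_\alpha\|p_\gamma)=TL+\log Z-\mathbb E_{p_\alpha}[B].\tag{9}$$

**Lemma 5.** $\mathrm{Rev}_T\ge TL-\rho^{-1}\log T-O(1)$.

*Proof.* By Eq. (2), there is $s\in\{p_0,\pi\}$ for which $q=s/(\pi+s)$ equals $s^\rho$. Note that $q\le1/2$. Take $n=\lceil\log T/\log(1/q)\rceil$, and let every $s_t$ equal $s$. Then
$$Z\ge s^n=q^{n/\rho}\ge(q/T)^{1/\rho}.$$
We also have $p_\alpha(\mathbf w^\star)\le1/T$, $p_\alpha(\mathbf w^{(t)})\le2^{1-t}$ and $B(\mathbf w^{(t)})\le tL$. Hence
$$\mathbb E_{p_\alpha}[B]\le L+L\sum_{t\ge1}t\,2^{1-t}=5L.$$
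Substituting both bounds into Eq. (9) proves the lemma. ∎

## C Proofs of the Upper-bounds on the Maximum Divergence

### C.1 A General Upper-bound (Theorems 1 and 2)

The first factor of $\overline c(\mathbf w)$ is the same for all strings, and a factor at a prefix of length $T$ equals $1$. There are at most $T-1$ other factors, each in $[p_{\min},1]$. So the largest and smallest values of $\overline c$ have ratio at most $e^R$.

By Eq. (1), $p_\gamma\propto p_\alpha\overline c$ and $p_\alpha\propto p_\gamma/\overline c$. After rescaling, Lemma 1(i) applies in both directions, and both KLs are at most $\psi(R)$. ∎

### C.2 The Forward Rate (Theorem 3)

From here on, $1/V<\pi\le1/2$. Pad each string with copies of eos until it has exactly $T$ symbols, letting eos follow eos with probability one. This changes none of $p_\alpha$, $p_\gamma$, $\overline c$ and $Z$.

A model is then a **tree of depth $T$**, with a distribution on $\overline\Sigma$ at each internal node, pruned by top-$\pi$. The continuations of a prefix of length $t$ form such a tree of depth $T-t$. Eqs. (1) and (7) hold in all these trees.

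**Lemma 6.** *In a tree of depth $n$, define*
$$y=\log Z+nL,\qquad \Delta=\rho\log\frac1Z-\mathrm{KL}(p_\gamma\|p_\alpha).$$
*Then $y\ge0$, every surviving string satisfies $p_\gamma(\mathbf w)/p_\alpha(\mathbf w)\le Z^{-\rho}$, and*
$$\Delta\ge\rho\,nL\,e^{-y}-1.$$

*Proof.* Since $\overline c\ge\pi^n$, Eq. (1) gives $y\ge0$ and $p_\gamma\ge e^{-y}p_\alpha$. By Eq. (7) and $\rho\le1$,
$$p_\alpha\ge(Zp_\gamma)^\rho\ge Z^\rho p_\gamma.$$
The function $f=\rho\log(1/Z)-\log(p_\gamma/p_\alpha)$ is therefore nonnegative. It follows that
$$\Delta=\mathbb E_{p_\gamma}[f]\ge e^{-y}\,\mathbb E_{p_\alpha}[f]=e^{-y}\Big(\rho\log\frac1Z+\mathrm{KL}(p_\alpha\|p_\gamma)\Big)\ge\rho\,e^{-y}(nL-y).$$
To conclude, note that $\rho ye^{-y}\le1$. ∎

For the whole tree, the definitions give
$$\mathrm{KL}(p_\gamma\|p_\alpha)=\rho TL-\rho y-\Delta.\tag{10}$$
By Lemma 6 and Eq. (4),
$$\rho y+\Delta\ge\rho(y+TLe^{-y})-1\ge\rho(\log(TL)+1)-1.$$
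This proves Eq. (3). When $\eta=0$, it also proves the forward upper bound of Theorem 3.

### C.3 The Additional Logarithmic Term (Theorem 3)

**Lemma 7.** *If $\eta>0$, then $\mathrm{Fwd}_T\le\rho TL-(\rho+\eta)\log T+O(1)$.*

*Proof.* Fix a tree of depth $T\ge2$, with $y$ and $\Delta$ as in Lemma 6. Write $Z(\mathbf u)$ and $\Delta(\mathbf u)$ for the corresponding quantities of the subtree at a surviving prefix $\mathbf u$. Under $p_\gamma$, the symbol after $\mathbf u$ has law
$$r(w\mid\mathbf u)=\frac{p(w\mid\mathbf u)\,Z(\mathbf uw)}{Z(\mathbf u)},\qquad w\in\mathcal D(\mathbf u).$$

Draw a string from $p_\gamma$, and let $U_t$ be its prefix of length $t$. All expectations below refer to this draw. Let $c_t$, $K_t$ and $\xi_t$ be the quantities of Lemma 2 for $p(\cdot\mid U_t)$ and $r(\cdot\mid U_t)$. Define
$$Y_t=\log Z(U_t)+(T-t)L,$$
so that $Y_0=y$. If the next symbol is $w$, then $Y_{t+1}-Y_t=\log\frac{r(w\mid U_t)}{p(w\mid U_t)}-L$. Averaging over $w$ gives two identities:
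$$\mathbb E[Y_{t+1}-Y_t\mid U_t]=K_t-L,\qquad \mathbb E[e^{-Y_{t+1}}\mid U_t]=e^{-Y_t}\,\frac{c_t}\pi.\tag{11}$$

*First, we decompose $\Delta$.* Let $m=\lfloor T/2\rfloor$. Summing the first identity gives
$$\log\frac1Z=\sum_{t<m}\mathbb E[K_t]+\mathbb E\Big[\log\frac1{Z(U_m)}\Big].$$
By the chain rule, $\mathrm{KL}(p_\gamma\|p_\alpha)$ equals $\sum_{t<m}\mathbb E[\phi(K_t)-\xi_t]$ plus the expected forward KL of the subtree at $U_m$. Subtracting this from $\rho\log(1/Z)$, we obtain
$$\Delta=\eta\sum_{t<m}\mathbb E[(K_t-L)_+]+\sum_{t<m}\mathbb E[\xi_t]+\mathbb E[\Delta(U_m)].\tag{12}$$

*Second, we bound the first and last terms.* By Eq. (11), for every $j<m$,
$$\sum_{t<m}\mathbb E[(K_t-L)_+]\ge\sum_{t<j}\mathbb E[K_t-L]=\mathbb E[Y_j]-y.$$
Averaging over $j$ gives
$$\sum_{t<m}\mathbb E[(K_t-L)_+]\ge\frac1m\sum_{t<m}\mathbb E[Y_t]-y.\tag{13}$$

Let $A=\rho(T-m)L$. We apply Lemma 6 at $U_m$, telescope the second identity of Eq. (11), and use $c_t/\pi-1\ge\log(c_t/\pi)$:
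$$\mathbb E[\Delta(U_m)]\ge A\,\mathbb E[e^{-Y_m}]-1\ge Ae^{-y}+A\sum_{t<m}\mathbb E\Big[e^{-Y_t}\log\frac{c_t}\pi\Big]-1.\tag{14}$$

Substituting Eqs. (13) and (14) into Eq. (12) yields
$$\Delta\ge-\eta y+Ae^{-y}-1+\frac1m\sum_{t<m}\mathbb E[H_t],\tag{15}$$
where
$$H_t=\eta Y_t+m\Big(\xi_t+Ae^{-Y_t}\log\frac{c_t}\pi\Big).$$

*Third, we bound $H_t$ pointwise.* Both $\xi_t$ and $\log(c_t/\pi)$ are nonnegative, and their sum is at least $\beta$ by Eq. (5). Thus
$$H_t\ge\eta Y_t+\beta m\min\{1,Ae^{-Y_t}\}.$$
If the minimum equals $1$, we use $Y_t\ge0$. Otherwise, we use Eq. (4). This gives
$$H_t\ge\min\Big\{\beta m,\ \eta\log\frac{\beta mA}{\eta}\Big\}\ge2\eta\log T-O(1),$$
since $m$ and $A$ are both of order $T$.

*Finally, we minimise over $y$.* As $\rho-\eta=\sigma>0$, Eqs. (15) and (4) give
$$\rho y+\Delta\ge\sigma y+Ae^{-y}+2\eta\log T-O(1)\ge(\sigma+2\eta)\log T-O(1).$$
The constants do not depend on the tree. Since $\sigma+2\eta=\rho+\eta$, Eq. (10) proves the lemma. ∎

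### C.4 The Reverse Direction (Theorem 3)

**Lemma 8.** $\mathrm{Rev}_T\le TL-\rho^{-1}\log T+O(1)$.

*Proof.* Let $E$ be the set of surviving strings with $B(\mathbf w)\ge TL/2$, and let $x=p_\alpha(E)$. Since $B\ge0$, we have $\mathbb E_{p_\alpha}[B]\ge xTL/2$.

On $E$, Eq. (7) gives $p(\mathbf w)\le p_\alpha(\mathbf w)^{1/\rho}$. On the other surviving strings, $p(\mathbf w)=p_\alpha(\mathbf w)\overline c(\mathbf w)\le p_\alpha(\mathbf w)\pi^{T/2}$. Since $1/\rho\ge1$, summing gives
$$Z\le x^{1/\rho}+\pi^{T/2}.$$

If $x^{1/\rho}\le\pi^{T/2}$, Eq. (9) bounds the KL by $TL/2+\log2$, which is stronger than required. Otherwise $Z\le2x^{1/\rho}$, and Eq. (9) gives
$$\mathrm{KL}(p_\alpha\|p_\gamma)\le TL+\log2-\Big(\frac1\rho\log\frac1x+\frac{TL}2\,x\Big)\le TL+\log 2-\frac1\rho\log\frac{\rho TL}2.$$
The last step is Eq. (4) with $y=\log(1/x)$. ∎

Theorem 3 now follows from Lemmas 4, 5, 7 and 8, together with Eq. (3).

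## D Proof of the IMH Exponent (Corollary 1)

*Upper bound.* We use the following standard result (Liu, 1996; Mengersen and Tweedie, 1996). If the ratio of target to proposal is everywhere at most $M$, then after $N$ iterations from any start, IMH is within total variation $(1-1/M)^N$ of its target.

We may take $M=e^{\rho TL}$. For top-$k$ and for $\pi>1/2$, this follows from Eq. (1), as $\overline c\le1$ and $Z\ge e^{-TL}$. For $\pi\le1/2$, it follows from Lemma 6. Since $e^{-2}<1/4$, we get $N_T\le\lceil2e^{\rho TL}\rceil$.

*Lower bound.* For large $T$, there is a model in $\mathcal V_T$ with a string $\mathbf w^\star$ such that
$$p_\gamma(\mathbf w^\star)\ge\tfrac12,\qquad p_\alpha(\mathbf w^\star)\le e^{-\rho TL+O(\log T)}.$$
For top-$k$ and for $\pi>1/2$, this follows from the forward constructions of Apps. B.1 and B.3, with the limits in Lemma 1(ii). For $\pi\le1/2$, it follows from Lemma 4. In each case, we take a model close enough to the limiting pair.

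After $N$ iterations, the output of IMH is one of $N+1$ draws from $p_\alpha$. It therefore equals $\mathbf w^\star$ with probability at most $(N+1)\,p_\alpha(\mathbf w^\star)$. Total variation at most $1/4$ requires this probability to be at least $1/4$. Hence $N_T\ge e^{\rho TL-O(\log T)}$. ∎
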